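\documentclass[12pt]{article}

\title{Improved estimation in a regression with group-invariant
non-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand\cQ{{\cal Q}}
\newcommand\cS{{\cal S}}
\newcommand\cE{{\cal E}}
\newcommand\cI{{\cal I}}
\newcommand\cN{{\cal N}}
\def\bbr{{\mathbb R}}
\def\E{{\bf E}}
\def\P{{\bf P}}
\def\Chi{{\bf 1}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\maketitle

\begin{abstract}
A vector $\theta\in\bbr^p$ is estimated under quadratic loss from one
observation. The noise is the sum of a Gaussian white noise of known level
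$\sigma$ and an independent, centred, square integrable interference, whose
law is only known to be invariant under a closed group $G\subset O(p)$. Let
$q$ be the codimension of the space of vectors fixed by the identity
component of $G$. We prove that the least squares estimate can be improved,
for all $\theta$ and all such interferences at once, if and only if
$q\ge3$. The ordinary James--Stein estimate in these $q$ coordinates then
does it. No finite group suffices, in any dimension. The main tool is a
comparison, in the convex order, of matrix coefficients of compact groups
with the arcsine law.

We also treat interferences which are arbitrary, but conditionally centred,
in the other $p-q$ coordinates. Among the estimates never worse than least
squares, we seek the largest gain guaranteed in white noise on a ball of
radius $d$. As $q$, $p-q$ and $d^2/(p\sigma^2)$ tend to infinity, it is
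equivalent to the fraction $4\kappa(1-\kappa)$ of the James--Stein gain if
$\kappa=q/p\le1/2$, and to the whole of that gain if $\kappa\ge1/2$.
\end{abstract}

\vspace*{3mm} \noindent {\bf Keywords} Non-Gaussian regression $\cdot$
Improved estimates $\cdot$ Admissibility $\cdot$ Quadratic risk $\cdot$
Compact groups $\cdot$ Arcsine law

\vspace*{3mm} \noindent {\bf Mathematics Subject Classification (2020)}
62H12 - 62C15 - 60E15

\section{Introduction}\label{sec:1}

Stein (1956) and James and Stein (1961) found that the least squares
estimate (LSE) $\hat\theta=Y$ in the model
\begin{equation}\label{1.1}
Y=\theta+\xi,\qquad \theta\in\bbr^p,
\end{equation}
with a Gaussian white noise $\xi$, can be improved exactly when $p\ge3$.
The effect persists for a fixed non-Gaussian law with enough moments (Brown
1966). When the law is unknown, one estimate has to serve a whole family of
noises. This is well understood under spherical symmetry, where it is enough
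to know that the noise is not too small (Brandwein 1979; Brandwein and
Strawderman 2012). Other families that have been treated include independent
coordinates (Shinozaki 1984), sign-invariant laws (Xu 1997), laws with a
controlled Stein kernel or zero-bias transform (Fathi et al.\ 2022) and small
sub-Gaussian perturbations of a white noise (Ivolgina et al.\ 2025). These
latter results also require control of the noise from above.

Pchelintsev (2013) studied the continuous time regression
\begin{equation}\label{1.2}
dy_t=\sum_{j=1}^p\theta_j\phi_j(t)\,dt+d\xi_t,\qquad
d\xi_t=a\xi_t\,dt+\varrho_1\,dw_t+\varrho_2\,dz_t,
\end{equation}
for $0\le t\le n$, where $w$ is a Brownian motion and $z$ is a compound
Poisson process. He reduced it to \eqref{1.1} with a conditionally Gaussian
noise and introduced the shrinkage by a fixed length,
\begin{equation}\label{1.3}
\left(1-\frac{c}{\|Y\|}\right)Y .
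\end{equation}
For a suitable $c$ it improves on the LSE if $p\ge2$, the conditional
covariance is at least $\sigma^2I_p$, the mean of its largest eigenvalue has
a known bound, and $\theta$ lies in a known compact set. Bounds on both the
signal and the noise remain in the later work on this method (Konev et al.\
2014; Pchelintsev and Pergamenshchikov 2018).

A noise of this kind is distributed as $\sigma Z+\eta$, where
$Z\sim\cN_p(0,I_p)$ and $\eta$ is an independent \emph{interference}. In
this paper we ask what must be known about $\eta$ if neither $\eta$ nor
$\theta$ is bounded. Qualitative knowledge of a noise is often a symmetry,
such as stationarity, isotropy, exchangeability or invariance under changes
of sign. So we assume that the law of $\eta$ is invariant under a closed
group $G\subset O(p)$. The problem is to find all groups for which the LSE
can be improved.

The answer is Theorem \ref{Th.2.1} in Section \ref{sec:2}. Let $q$ be the
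codimension of the space of vectors fixed by the identity component of $G$.
For known $\sigma$, an improvement exists if and only if $q\ge3$. Thus
Stein's theorem holds for every group, with $p$ replaced by the number of
dimensions which the group moves continuously. Spherical symmetry is far
more than is needed, since a one-parameter group may be enough. On the other
hand, all permutations and sign changes together are never enough. For
$q\ge3$ the Gaussian component can be replaced by a known small ball bound
(Theorem \ref{Th.2.4}).

Section \ref{sec:3} concerns the size of the improvement when the
interference in the other $p-q$ coordinates is arbitrary but conditionally
centred. We apply \eqref{1.3} to these coordinates, with a length $c$
computed from the symmetric ones. The resulting estimate needs neither a
compact parameter set nor an upper bound on the noise. By Theorem
\ref{Th.3.1}, its gain in white noise is asymptotically the best possible
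among the estimates that are never worse than the LSE, for large balls and
large $q$ and $p-q$.

Section \ref{sec:4} applies the criterion to regression on a homogeneous
space. The three lemmas are proved in the Appendix.

\section{On improved estimation under an invariant noise}\label{sec:2}

An estimate is a Borel function $\tilde\theta$ of the observation $Y$ in
\eqref{1.1}. For a noise law $Q$ with finite second moment we write
\begin{equation*}
\Delta_Q(\theta)=\E\|\tilde\theta-\theta\|^2-\E\|Y-\theta\|^2 ,
\end{equation*}
and $\Delta_0$ stands for $\Delta_Q$ with $Q=\cN_p(0,\sigma^2I_p)$. The
estimate \emph{dominates} the LSE on a family $\cQ$ if
$\Delta_Q(\theta)\le0$ for all $\theta\in\bbr^p$ and $Q\in\cQ$, with strict
inequality for some pair.

A closed subgroup $G$ of $O(p)$ is a compact Lie group. Its identity
component $G_0$ is a normal subgroup of finite index, and its Lie algebra
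$\mathfrak g$ consists of skew-symmetric matrices. Put
\begin{gather*}
U=\{x:\ \gamma x=x\ \mbox{for all}\ \gamma\in G_0\}
=\bigcap_{X\in\mathfrak g}\ker X,\qquad V=U^\perp,\\
q=\dim V,\qquad r=\dim U .
\end{gather*}
Both subspaces are $G$-invariant. Note that $q\ne1$, because a nonzero
skew-symmetric matrix has rank at least two. We denote the orthogonal
projections by $x_V$, $x_U$ and use coordinates adapted to $V\oplus U$. From
now on $\gamma$ is a Haar distributed element of $G$, independent of all
other variables.

Fix a known $\sigma>0$. Let $\cQ_1$ be the family of the noise laws
satisfying the following condition.

\medskip
$({\bf C_1})$ {\sl One has $\xi=\sigma Z+\eta$, where $Z\sim\cN_p(0,I_p)$
and $\eta$ are independent, $\E\eta=0$, $\E\|\eta\|^2<\infty$, and the law of
$\eta$ is $G$-invariant.}
\medskip

Consider the estimates of Baranchik (1970) in the subspace $V$,
\begin{equation}\label{2.1}
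\theta^*=Y-\frac{c(T)}{T}\,Y_V,\qquad T=\|Y_V\|^2,
\end{equation}
where $c$ is a nondecreasing Lipschitz function with values in
$[0,2(q-2)\sigma^2]$. They include the James--Stein estimate,
$c\equiv(q-2)\sigma^2$, and its positive part.

\begin{theorem}\label{Th.2.1}
Let $G$ be any closed subgroup of $O(p)$. An estimate dominating the LSE on
$\cQ_1$ exists if and only if $q\ge3$. More precisely:

{\rm (i)} If $q\ge3$, then for all $\theta\in\bbr^p$ and $Q\in\cQ_1$ the
estimate \eqref{2.1} satisfies
\begin{equation*}
\Delta_Q(\theta)\le-\E\,\frac{c(T)\left(2(q-2)\sigma^2-c(T)\right)}{T}.
\end{equation*}
For the James--Stein estimate this reads
$\Delta_Q(\theta)\le-(q-2)^2\sigma^4\,\E\|Y_V\|^{-2}$.

{\rm (ii)} If $q\le2$ and $\Delta_Q(\theta)\le0$ for all $\theta\in\bbr^p$
and $Q\in\cQ_1$, then $\tilde\theta(y)=y$ for almost all $y$.
\end{theorem}

\begin{proof}
(i) The argument rests on the following property of compact groups, which
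is proved in the Appendix.

\begin{lemma}\label{Le.2.2}
Let $v\in V$, $\|v\|=1$, and $u\in\bbr^p$, $\|u\|\le1$. Then, for every
continuous convex function $f$ on $[-1,1]$,
\begin{equation*}
\E f(\langle u,\gamma v\rangle)\le\frac1\pi\int_0^\pi f(\cos\alpha)\,d\alpha .
\end{equation*}
\end{lemma}

Let $x,z\in V$ and $b\ge0$. Put $\tau=b+\|x\|^2$ and $s=\|z\|^2$, and assume
that $b>0$ or $\tau\ne s$. Define
\begin{equation*}
H_b(x,z)=\E\frac1{b+\|x+\gamma z\|^2},\qquad
J_b(x,z)=\E\frac{2\langle\gamma z,x+\gamma z\rangle}{b+\|x+\gamma z\|^2}.
\end{equation*}
For $A>|B|$ the mean of $(A+B\cos\alpha)^{-1}$ over $[0,\pi]$ is
$(A^2-B^2)^{-1/2}$. Therefore Lemma \ref{Le.2.2} with
$f(t)=(\tau+s+2\|x\|\|z\|t)^{-1}$ gives
\begin{equation}\label{2.2}
H_b(x,z)\le\left((\tau-s)^2+4bs\right)^{-1/2}.
\end{equation}
Since $2\langle\gamma z,x+\gamma z\rangle=b+\|x+\gamma z\|^2-(\tau-s)$, it
follows that
\begin{equation}\label{2.3}
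J_b(x,z)=1-(\tau-s)H_b(x,z)\ge0 .
\end{equation}
Take $b=0$, $\|x\|\ne\|z\|$ and $S=\|x+\gamma z\|^2$. We claim that
\begin{equation}\label{2.4}
2\,\E\,\frac{c(S)}{S}\langle\gamma z,x+\gamma z\rangle
=\E\,c(S)\left(1-\frac{\tau-s}{S}\right)\ge0 .
\end{equation}
This is obvious for $\tau<s$. For $\tau>s$ the product of $c(S)-c(\tau-s)$
and $1-(\tau-s)/S$ is nonnegative, so the expectation is at least
$c(\tau-s)J_0(x,z)\ge0$.

Now write an estimate as $Y+g(Y)$. Suppose that each $g_j$ is absolutely
continuous in the $j$-th variable on almost all lines, and that $\|g(Y)\|^2$
and $\partial_jg_j(Y)$ are integrable. Gaussian integration by parts (Stein
1981), applied conditionally on $\eta$, yields
\begin{equation}\label{2.5}
\Delta_Q(\theta)=\E\left(\|g(Y)\|^2+2\sigma^2\dv g(Y)\right)
+2\,\E\langle\eta,g(Y)\rangle .
\end{equation}
For the estimate \eqref{2.1} the integrability follows from
$\E(T^{-1}|\eta)\le1/((q-2)\sigma^2)$, and
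\begin{equation*}
\|g(Y)\|^2=\frac{c(T)^2}{T},\qquad
\dv g(Y)=-(q-2)\frac{c(T)}{T}-2c'(T).
\end{equation*}
In the last term of \eqref{2.5} only $\eta_V$ occurs, and it may be replaced
by $\gamma\eta_V$. Condition on $(Z,\eta_V)$ and apply \eqref{2.4} with
$x=\theta_V+\sigma Z_V$ and $z=\eta_V$; here $\|x\|\ne\|z\|$ a.s. We obtain
\begin{equation}\label{2.6}
\E\,\frac{c(T)}{T}\langle\eta_V,Y_V\rangle\ge0 .
\end{equation}
So the last term of \eqref{2.5} is nonpositive, and (i) follows.

\medskip
(ii) By scaling, let $\sigma=1$. Write $\tilde\theta=Y+g(Y)$ and put
\begin{equation*}
h(x)=\E g(x+Z).
\end{equation*}
From $\Delta_0\le0$ and the triangle inequality, $\E\|g(x+Z)\|^2\le4p$ for
all $x$. Each derivative of $h$ is the expectation of $g(x+Z)$ multiplied by
a fixed polynomial in $Z$. Hence $h$ and each of its derivatives are
bounded. Moreover, $\Delta_0(x)=2\dv h(x)+\E\|g(x+Z)\|^2$, so that
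\begin{equation}\label{2.7}
2\dv h+\|h\|^2\le\Delta_0\le0 .
\end{equation}
If $\eta$ takes finitely many values, conditioning on $\eta$ gives
\begin{equation*}
\Delta_Q(x)=\E\Delta_0(x+\eta)+2\,\E\langle\eta,h(x+\eta)\rangle .
\end{equation*}
Since $\Delta_0\ge-p$, the inequality $\Delta_Q\le0$ implies
\begin{equation}\label{2.8}
2\,\E\langle\eta,h(x+\eta)\rangle\le p,\qquad x\in\bbr^p .
\end{equation}
So far the assumption $q\le2$ has not been used. It enters through the next
lemma, also proved in the Appendix.

\begin{lemma}\label{Le.2.3}
Let $q\le2$ and let $F$ be a finite group of orthogonal maps of $U$. Suppose
that $h:\bbr^p\to\bbr^p$ and each of its derivatives are bounded, that
$2\dv h+\|h\|^2\le0$, and that
\begin{equation}\label{2.9}
\sup_{x\in\bbr^p}\,\sup_{z\in U}\,
\sum_{\alpha\in F}\langle\alpha z,h(x+\alpha z)\rangle<\infty .
\end{equation}
Then $h=0$.
\end{lemma}

Let $F$ consist of the restrictions to $U$ of the elements of $G$ and of
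their negatives. It is a finite group, because $G_0$ acts trivially on $U$.
For $z\in U$ and $\alpha$ uniform on $F$, the interference $\eta=\alpha z$ is
centred and its law is $G$-invariant. Thus \eqref{2.8} gives \eqref{2.9}, and
$h=0$. Then $\E\|g(Z)\|^2=\Delta_0(0)\le0$, so $g=0$ almost everywhere. As
all laws in $\cQ_1$ have densities, such an estimate has the same risk as the
LSE.
\end{proof}

\begin{remark}
In a white noise the James--Stein bound in (i) is an equality, and the range
$0\le c\le2(q-2)\sigma^2$ of constants cannot be enlarged. So an invariant
interference, however large, does not reduce this range.
\end{remark}

The Gaussian component serves only to keep the noise from degenerating. Let
$\varepsilon\in(0,1]$ be known, and let $\cQ_2$ be defined by the following
condition.

\medskip
$({\bf C_2})$ {\sl The law of $\xi$ is $G$-invariant, $\E\xi=0$,
$\E\|\xi\|^2<\infty$, and
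$\P(|\langle v,\xi\rangle|\ge\sigma)\ge\varepsilon$ for every unit vector
$v\in V$.}

\begin{theorem}\label{Th.2.4}
Let $q\ge3$ and $c=\varepsilon\sigma^2/50$. Then the estimate
\begin{equation*}
\theta^*=Y-\frac{c}{\sigma^2+\|Y_V\|^2}\,Y_V
\end{equation*}
satisfies, for all $\theta\in\bbr^p$,
\begin{equation*}
\sup_{Q\in\cQ_2}\Delta_Q(\theta)\le-\frac{c^2}{\sigma^2+\|\theta_V\|^2}.
\end{equation*}
\end{theorem}

\begin{proof}
We use two refinements of \eqref{2.3}, proved in the Appendix.

\begin{lemma}\label{Le.2.5}
Let $q\ge3$, $b>0$, $x\in V$ and $\tau=b+\|x\|^2$. There is a unit vector
$v\in V$ such that, for all $z\in V$,
\begin{equation*}
H_b(x,z)\le\frac1\tau+\frac{J_b(x,z)}{2b},\qquad
\tau J_b(x,z)\ge\min\left(\frac b4,\frac{\langle v,z\rangle^2}{24}\right).
\end{equation*}
\end{lemma}

Take $b=\sigma^2$ and $x=\theta_V$. Expanding the loss and replacing $\xi$
by $\gamma\xi$, we find
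\begin{equation*}
\Delta_Q(\theta)\le c^2\,\E H_b(x,\xi_V)-c\,\E J_b(x,\xi_V)
\le\frac{c^2}\tau-c\left(1-\frac c{2b}\right)\E J_b(x,\xi_V).
\end{equation*}
By $({\bf C_2})$ and Lemma \ref{Le.2.5},
$\tau\,\E J_b(x,\xi_V)\ge\varepsilon\sigma^2/24=50c/24$. Also
$1-c/(2b)\ge0.99$. Since $0.99\cdot50/24>2$, we get
$\Delta_Q(\theta)\le-c^2/\tau$.
\end{proof}

\begin{remark}
For $\varepsilon\le0.3$ one has $\cQ_1\subset\cQ_2$. The condition $q\ge3$ is
then necessary and sufficient for every family of absolutely continuous laws
lying between $\cQ_1$ and $\cQ_2$.
\end{remark}

\section{Improved estimation under a partial symmetry}\label{sec:3}

The estimate \eqref{2.1} leaves $Y_U$ unchanged. We now show that its gain
in $V$ can pay for a shrinkage in $U$, even if the interference has no
symmetry there. Let $\cQ_3$ be defined by the following condition.

\medskip
$({\bf C_3})$ {\sl One has $\xi=\sigma Z+\eta$, where $Z\sim\cN_p(0,I_p)$
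and $\eta$ are independent, $\E\|\eta\|^2<\infty$, the law of $\eta_V$ is
$G$-invariant, and $\E(\eta_U|\eta_V)=0$.}
\medskip

For instance, $\xi_V$ may be a white noise of level $\sigma$, and $\xi_U$ any
independent, square integrable, conditionally Gaussian vector with zero
conditional mean and conditional covariance at least $\sigma^2I_r$.

For $q\ge3$ and $r\ge2$ put $\beta=\sqrt{(q-2)\min(q-2,r-1)}$ and
\begin{equation}\label{3.1}
\theta^*_V=\left(1-\frac{(q-2)\sigma^2}{\|Y_V\|^2}\right)Y_V,\qquad
\theta^*_U=\left(1-\frac{\beta\sigma^2}{\|Y_V\|\,\|Y_U\|}\right)Y_U .
\end{equation}
The second component is the estimate \eqref{1.3} with the random length
$c=\beta\sigma^2/\|Y_V\|$. Define
\begin{equation*}
\Psi(A,B)=\begin{cases}4AB,& 0<A\le B,\\ (A+B)^2,& A\ge B>0.\end{cases}
\end{equation*}
Let $\nu_k/2$ be the first positive zero of the Bessel function of order
$k/2-1$. Then $\nu_k^2/4$ is the least Dirichlet eigenvalue of the unit ball
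in $\bbr^k$, and $\nu_k/k\to1$ as $k\to\infty$ (Watson 1944, Chapter XV).

\begin{theorem}\label{Th.3.1}
Let $q\ge3$ and $r\ge2$.

{\rm (i)} For all $\theta\in\bbr^p$ and $Q\in\cQ_3$ the estimate
\eqref{3.1} satisfies
\begin{equation*}
\Delta_Q(\theta)\le-\frac{\sigma^4\,\Psi(q-2,r-1)}{\|\theta\|^2+\E\|\xi\|^2}.
\end{equation*}

{\rm (ii)} If an estimate has $\Delta_Q(\theta)\le0$ for all
$\theta\in\bbr^p$ and $Q\in\cQ_3$, then for every $d>0$
\begin{equation*}
\sup_{\|\theta\|\le d}\Delta_0(\theta)\ge
-\frac{\sigma^4\,\Psi(\nu_q,\nu_r)}{d^2}.
\end{equation*}
\end{theorem}

\begin{proof}
By scaling, let $\sigma=1$.

(i) Formula \eqref{2.5} applies. Indeed, given $\eta$, the variables
$\|Y_V\|^{-2}$ and $\|Y_U\|^{-1}$ are independent and have bounded means. The
contribution of $V$ to the last term of \eqref{2.5} is nonpositive by
\eqref{2.6}. For the contribution of $U$, put $x=\theta_U+Z_U$. The gradient
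of the norm is a monotone map, so
$\langle\eta_U,Y_U/\|Y_U\|\rangle\ge\langle\eta_U,x/\|x\|\rangle$.
Conditioning on $(Z,\eta_V)$ gives
\begin{equation*}
\E\frac{\langle\eta_U,Y_U\rangle}{\|Y_V\|\,\|Y_U\|}\ge
\E\frac{\langle\eta_U,x\rangle}{\|Y_V\|\,\|x\|}=0 .
\end{equation*}
With $A=q-2$ and $B=r-1$, the other terms of \eqref{2.5} lead to
\begin{equation*}
\Delta_Q(\theta)\le-\E W,\qquad
W=\frac{A^2-\beta^2}{\|Y_V\|^2}+\frac{2\beta B}{\|Y_V\|\,\|Y_U\|}.
\end{equation*}
If $A\le B$, then $\beta=A$ and $W\ge4AB/\|Y\|^2$. If $A>B$, then
$\beta^2=AB$. Writing $\|Y_V\|=s\sqrt A$ and $\|Y_U\|=t\sqrt B$, we get from
the Cauchy--Schwarz inequality
\begin{equation*}
W=\frac{A-B}{s^2}+\frac{2B}{st}\ge\frac{(A+B)^2}{(A-B)s^2+2Bst}
\ge\frac{(A+B)^2}{As^2+Bt^2}.
\end{equation*}
In both cases $W\ge\Psi(A,B)/\|Y\|^2$. The vector $\E\eta_V$ is fixed by $G$
and so vanishes. Hence $\E\xi=0$, and Jensen's inequality gives (i).

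\medskip
(ii) Define $h$ as in the proof of Theorem \ref{Th.2.1}(ii). It satisfies
\eqref{2.7}. The interference equal to $\pm z$ with equal probabilities is
allowed by $({\bf C_3})$ for every $z\in U$. So \eqref{2.8} gives
\begin{equation}\label{3.2}
\langle z,h(x+z)-h(x-z)\rangle\le p,\qquad x\in\bbr^p,\ z\in U .
\end{equation}

We use priors of the kind introduced in Bickel (1981). Let
$d_1^2+d_2^2=d^2$. Let $\pi_1$ be the square of the normalized principal
Dirichlet eigenfunction of the ball of radius $d_1$ in $V$. Define $\pi_2$ in
the same way for the ball of radius $d_2$ in $U$. The Fisher informations
$\cI_i=\int\|\nabla\pi_i\|^2/\pi_i$ are $\cI_1=\nu_q^2/d_1^2$ and
$\cI_2=\nu_r^2/d_2^2$. For $y\in U$, integrating by parts and completing the
square, we have
\begin{equation}\label{3.3}
\int_V\left(2\dv_Vh_V+\|h_V\|^2\right)(x+y)\,\pi_1(x)\,dx\ge-\cI_1 .
\end{equation}
Put $k(y)=\int_Vh_U(x+y)\pi_1(x)\,dx$. By \eqref{2.7}, \eqref{3.3} and
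Jensen's inequality,
\begin{equation}\label{3.4}
2\dv k(y)+\|k(y)\|^2-\cI_1\le\int_V\Delta_0(x+y)\,\pi_1(x)\,dx\le0 .
\end{equation}

The main step is to bound the length of the shrinkage in $U$:
\begin{equation}\label{3.5}
\|k(y)\|^2\le\cI_1\quad\mbox{for all }y\in U .
\end{equation}
Let $\varphi$ be a smooth probability density supported in the unit ball of
$U$, with mean $\bar v$. As $k$ is bounded, integration by parts gives
$\int(\dv k)(y+Rv)\varphi(v)\,dv=O(1/R)$ for $R\to\infty$. By \eqref{3.4},
\begin{equation*}
\int\|k(y+Rv)\|^2\varphi(v)\,dv\le\cI_1+O(1/R).
\end{equation*}
Next take $z=Rv/2$ and $x_U=y+z$ in \eqref{3.2}, and integrate over $x_V$
against $\pi_1$. For $\|v\|\le1$ this gives
\begin{equation*}
-\langle v,k(y)\rangle\le\|k(y+Rv)\|+2p/R .
\end{equation*}
Integrating against $\varphi$ and letting $R\to\infty$, we get
$-\langle\bar v,k(y)\rangle\le\sqrt{\cI_1}$. Any point of the open unit ball
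can serve as $\bar v$, so \eqref{3.5} holds.

Let $m^2=\int\|k\|^2\pi_2$, so that $0\le m\le\sqrt{\cI_1}$. Integrate
\eqref{3.4} against $\pi_2$. The prior $\pi_1\otimes\pi_2$ is supported in
the ball of radius $d$, so integration by parts and the Cauchy--Schwarz
inequality yield
\begin{equation*}
-\sup_{\|\theta\|\le d}\Delta_0(\theta)\le\cI_1+2m\sqrt{\cI_2}-m^2 .
\end{equation*}
The right side never exceeds $\cI_1+\cI_2$. If $\cI_1\le\cI_2$, it does not
exceed $2\sqrt{\cI_1\cI_2}$. For $\nu_q\le\nu_r$ take $d_1=d_2$; the second
bound is then $4\nu_q\nu_r/d^2$. For $\nu_q>\nu_r$ take
$d_1^2/d_2^2=\nu_q/\nu_r$; the first bound is then $(\nu_q+\nu_r)^2/d^2$.
\end{proof}

In the spirit of Hodges and Lehmann (1952), let
\begin{equation*}
\Gamma(d)=\sup_{\tilde\theta}\,\inf_{\|\theta\|\le d}
\left(-\Delta_0(\theta)\right),
\end{equation*}
where the supremum is over the estimates with $\Delta_Q(\theta)\le0$ for all
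$\theta\in\bbr^p$ and $Q\in\cQ_3$. The function $\Psi$ is increasing in each
argument and homogeneous of degree two, so Theorem \ref{Th.3.1} has the
following consequence.

\begin{corollary}\label{Co.3.2}
If $q\ge3$, $r\ge2$ and $d^2\ge p\sigma^2$, then the ratio of $\Gamma(d)$ to
$\sigma^4\Psi(q,r)/d^2$ lies between two positive absolute constants. If
$q$, $r$ and $d^2/(p\sigma^2)$ tend to infinity, then, with $\kappa=q/p$,
\begin{equation*}
\Gamma(d)=(1+o(1))\,\frac{p^2\sigma^4}{d^2}\times
\begin{cases}4\kappa(1-\kappa),&\kappa\le1/2,\\ 1,&\kappa\ge1/2,\end{cases}
\end{equation*}
and the estimate \eqref{3.1}, which does not depend on $d$, attains this
value.
\end{corollary}

\begin{remark}
In the same limit, $p^2\sigma^4/d^2$ is the best guaranteed gain when no
interference is possible. It is attained by the James--Stein estimate in
$\bbr^p$, and \eqref{3.3} with $V=\bbr^p$ gives the upper bound. So a
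symmetry in half of the coordinates preserves the whole gain. Shrinking in
$V$ alone yields only the fraction $\kappa^2$.
\end{remark}

The bound in Theorem \ref{Th.3.1}(ii) uses that $\eta_U$ is arbitrary. A
finite symmetry in $U$, useless by itself, can become useful once $q\ge3$.

\begin{proposition}\label{Pr.3.3}
Let $q\ge3$ and $r\ge1$, and let $G$ contain the $r$ reflections which change
the sign of one coordinate of $U$. For every $d>0$ there is an estimate which
dominates the LSE on $\cQ_1$ and satisfies
\begin{equation*}
\sup_{\|\theta\|\le d}\Delta_0(\theta)\le
-\frac{r^2\sigma^4}{64\,(d^2+p\sigma^2)}.
\end{equation*}
\end{proposition}

\begin{proof}
Let $\sigma=1$, $D^2=2(d^2+p)$, $L^2=2D^2/r$ and
$\chi(t)=\max(-L,\min(t,L))$. Let $j$ run over the coordinates of $U$, and
put $n_j=\Chi_{\{|y_j|<L\}}$, $N=\sum_jn_j$ and
$\iota=\Chi_{\{\|y_V\|\le D\}}$. Define
\begin{equation*}
g_V(y)=-\frac{(q-2)\,y_V}{\|y_V\|^2},\qquad
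g_j(y)=-\frac{\iota\,(N-n_j)}{4D^2}\,\chi(y_j).
\end{equation*}
The factor $N-n_j$ does not depend on $y_j$, so $g_j$ is Lipschitz and
nonincreasing in $y_j$. By the symmetry in the sign of $\eta_j$, we have
$\E\eta_jg_j(Y)\le0$. Together with \eqref{2.6}, this shows that the last
term of \eqref{2.5} is nonpositive. Further, using $2N\le2+N^2/2$,
\begin{equation*}
\|g\|^2+2\dv g\le-\frac{(q-2)^2}{\|y_V\|^2}
+\frac{\iota}{4D^2}\left(\frac{N^2}2-2N(N-1)\right)
\le-\frac{\iota N^2}{4D^2}.
\end{equation*}
If $\|y\|\le D$, then $\iota=1$ and $N\ge r/2$. Hence
$\Delta_Q(\theta)\le-r^2\,\P(\|Y\|\le D)/(16D^2)$. For $\eta=0$ and
$\|\theta\|\le d$ this probability is at least $1/2$ by Markov's inequality.
\end{proof}

Thus, for $G=O(k)\times\{\pm1\}^{p-k}$ and large $p$, no improvement exists
when $k=2$, while an improvement of the full James--Stein order exists when
$k=3$.

\section{Improved estimation in a regression on a homogeneous
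space}\label{sec:4}

Let a compact Lie group $K$ act smoothly and transitively on a manifold $M$,
which may be disconnected or finite. Let $\mu$ be the invariant probability
measure on $M$. Consider the regression
\begin{equation}\label{4.1}
dy=\sum_{j=1}^p\theta_j\phi_j\,d\mu+\sigma\,dw+d\zeta .
\end{equation}
Here the smooth functions $\phi_j$ are orthonormal in $L_2(\mu)$ and span a
$K$-invariant space $\cE$, and $w$ is a Gaussian white noise on $(M,\mu)$.
The interference $\zeta$ is an independent centred random field, possibly
generalized, with a $K$-invariant law. We assume that the variables
$\eta_j=\int\phi_j\,d\zeta$ are square integrable. The LSE has the
components $Y_j=\int\phi_j\,dy$. Let $p_0$ be the dimension of the space of
locally constant functions in $\cE$.

\begin{proposition}\label{Pr.4.1}
In the model \eqref{4.1} with known $\sigma>0$, a function of $Y$ dominating
the LSE for all such fields $\zeta$ exists if and only if $p-p_0\ge3$. In
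that case one can take the James--Stein estimate with the constant
$(p-p_0-2)\sigma^2$ on the orthogonal complement of the locally constant
functions.
\end{proposition}

\begin{proof}
Let $G$ be the image of $K$ in the orthogonal group of $\cE$. Then $G_0$ is
the image of the identity component of $K$, whose orbits are the connected
components of $M$. So $U$ consists of the locally constant functions in
$\cE$, and $q=p-p_0$. The law of $\eta$ is $G$-invariant. Conversely, every
$\eta$ allowed by $({\bf C_1})$ arises from the field
$d\zeta=\sum_j\eta_j\phi_j\,d\mu$. The laws of $Y-\theta$ therefore form
exactly the family $\cQ_1$, and Theorem \ref{Th.2.1} applies.
\end{proof}

On the sphere $S^2$, let $\cE$ consist of the spherical harmonics of degree
at most $\ell$, where $\ell\ge1$. Then $q=(\ell+1)^2-1\ge3$. The
James--Stein shrinkage towards the constants improves on the LSE under every
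isotropic interference.

The circle corresponds to \eqref{1.2} with $a=0$, an integer $n$ and the
trigonometric basis. Folding $[0,n]$ modulo one gives \eqref{4.1} with
$\sigma^2=\varrho_1^2/n$, and two nonzero frequencies suffice. For $a<0$ the
folded noise is not exactly invariant, and Proposition \ref{Pr.4.1} does not
cover that case.

In discrete time, with $M=K=\mathbb Z/p\mathbb Z$ and $\cE=L_2(\mu)$, every
function is locally constant. The LSE is then admissible under cyclically
stationary interference for every $p$.

\begin{remark}
Theorem \ref{Th.2.1} also applies to a symmetric $k\times k$ matrix
parameter, with the Frobenius norm and an interference invariant under
orthogonal conjugation. Here $V$ is the space of traceless symmetric
matrices, so the LSE can be improved exactly when $k\ge3$. For $k=2$ it is
admissible, although $p=3$.
\end{remark}

\section{Appendix}\label{sec:5}

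\subsection{Proof of Lemma \ref{Le.2.2}}

For the circle group, $\langle u,\gamma v\rangle$ is the real part of the
boundary values of a polynomial which maps the unit disc into itself and
fixes zero. The lemma then follows from the subordination theorem of
Littlewood (1925). For a general group we compare a heat flow on $G$ with
the heat flow on the circle. The use of preserved convexity in such
comparisons is familiar from diffusion theory (Hajek 1985).

Bernstein polynomials preserve convexity, so we may assume that $f$ is a
polynomial. Expand it in the Chebyshev polynomials, $f=\sum_ka_kT_k$, and put
\begin{equation*}
f_s=\sum_ka_ke^{-k^2s}\,T_k,\qquad s\ge0 .
\end{equation*}
Then
\begin{equation}\label{5.1}
\partial_sf_s=(1-x^2)f_s''-xf_s' ,
\end{equation}
and $f_s$ converges uniformly to $a_0=\pi^{-1}\int_0^\pi f(\cos\alpha)\,d\alpha$
as $s\to\infty$.

First we check that each $f_s$ is convex on $[-1,1]$. Differentiating
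\eqref{5.1} twice shows that $w(s,x)=e^{4s}f_s''(x)$ satisfies
\begin{equation*}
\partial_sw=(1-x^2)\,\partial_x^2w-5x\,\partial_xw,\qquad w(0,\cdot)\ge0 .
\end{equation*}
At a minimum point of $w(s,\cdot)$ on $[-1,1]$ the right side is
nonnegative. This is clear at an interior point, and at $x=\pm1$ it follows
from $x\,\partial_xw\le0$. Hence, for $\delta>0$, the function $w+\delta s$
cannot attain its minimum over $[0,s_0]\times[-1,1]$ at a point with $s>0$.
Letting $\delta\to0$ gives $w\ge0$.

Let $X_1,\dots,X_l$ be a basis of $\mathfrak g$ and put $C=-\sum_iX_i^2$.
This matrix is symmetric, and $\langle Ce,e\rangle=\sum_i\|X_ie\|^2$. Its
kernel is $U$, so it preserves $V$ and is positive definite there. Put
\begin{equation*}
v_t=\frac{e^{-tC}v}{\|e^{-tC}v\|},\qquad
\lambda_t=\langle Cv_t,v_t\rangle,\qquad
s(t)=\int_0^t\lambda_{t'}\,dt' .
\end{equation*}
Then $\dot v_t=-Cv_t+\lambda_tv_t$. Since $v_t\in V$, the function
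$\lambda_t$ is bounded away from zero, and $s(t)\to\infty$.

For a smooth function $\varphi$ on $G$, let $D_i\varphi(\gamma)$ be the
derivative of $\varphi(\gamma e^{\delta X_i})$ at $\delta=0$. By the
invariance of the Haar measure, $\E D_i\varphi(\gamma)=0$. The function
$x_t=\langle u,\gamma v_t\rangle$ satisfies
\begin{equation}\label{5.2}
\dot x_t=\sum_iD_i^2x_t+\lambda_tx_t .
\end{equation}
As $X_iv_t$ is orthogonal to $v_t$, we have
$D_ix_t=\langle\gamma^{-1}u-x_tv_t,X_iv_t\rangle$. Also
$\|\gamma^{-1}u-x_tv_t\|^2=\|u\|^2-x_t^2$. Therefore
\begin{equation}\label{5.3}
\sum_i(D_ix_t)^2\le\lambda_t(1-x_t^2).
\end{equation}
The identity $\E D_i\left(f_s'(x_t)D_ix_t\right)=0$, together with
\eqref{5.1}--\eqref{5.3}, gives
\begin{equation*}
\frac d{dt}\,\E f_{s(t)}(x_t)=
\E f_{s(t)}''(x_t)\Big(\lambda_t(1-x_t^2)-\sum_i(D_ix_t)^2\Big)\ge0 .
\end{equation*}
Thus $\E f(x_0)\le\lim_{t\to\infty}\E f_{s(t)}(x_t)=a_0$. \qed

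\subsection{Proof of Lemma \ref{Le.2.3}}

Let $\cS$ be the set of smooth maps which satisfy the hypotheses of the
lemma with the same bounds as the given map. If an element of $\cS$ is
translated by a random vector and averaged, the result is again in $\cS$, by
Jensen's inequality. By the Arzel\`a--Ascoli theorem, $\cS$ is compact for
the locally uniform convergence of all derivatives.

Suppose that $\cS\ne\{0\}$. Choose a subspace $W\subset U$ of the largest
dimension such that some nonzero element of $\cS$ is invariant under the
translations by $W$. The choice $W=\{0\}$ shows that such a subspace exists.
Denote this nonzero element by $h$.

\emph{Step 1: $h$ has no component in $U\cap W^\perp$.} We may assume that
$U\ne\{0\}$. For $\alpha\in F$ put $L_\alpha=(\alpha-I)U$. We claim that, if
$L_\alpha\not\subset W$, then for every $\psi\in L_1(U)$ and every $x$
\begin{equation}\label{5.4}
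h_R(x):=\int_Uh\left(x+R(\alpha-I)v\right)\psi(v)\,dv\to0
\quad\mbox{as }R\to\infty .
\end{equation}
By linearity we may take $\psi$ to be a probability density. Then $h_R\in\cS$
and $h_R$ is $W$-invariant. For $v_0\in U$,
\begin{equation*}
\|h_R(x+(\alpha-I)v_0)-h_R(x)\|\le
\sup\|h\|\int_U|\psi(v-v_0/R)-\psi(v)|\,dv\to0 .
\end{equation*}
So every limit point of $h_R$ in $\cS$ is invariant under $W+L_\alpha$. By
the choice of $W$ it vanishes, which proves \eqref{5.4}.

Fix $\bar v\in U\cap W^\perp$, and let $\varphi$ be a compactly supported
probability density on $U$ with mean $\bar v$. In \eqref{2.9} replace $(x,z)$
by $(x-Rv,Rv)$, divide by $R$ and integrate against $\varphi$. This gives
\begin{equation*}
\limsup_{R\to\infty}\,\sum_{\alpha\in F}\int_U
\left\langle\alpha v,h\left(x+R(\alpha-I)v\right)\right\rangle
\varphi(v)\,dv\le0 .
\end{equation*}
The terms with $L_\alpha\not\subset W$ tend to zero by \eqref{5.4}. If
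$L_\alpha\subset W$, the term equals $\langle\alpha\bar v,h(x)\rangle$. In
this case $\bar v\perp L_\alpha$, and so $\alpha\bar v=\bar v$ because
$\alpha$ is orthogonal. There is at least one term of the second kind,
namely $\alpha=I$. Hence $\langle\bar v,h(x)\rangle\le0$. Replacing $\bar v$
by $-\bar v$ gives $\langle\bar v,h(x)\rangle=0$.

\emph{Step 2: reduction to the plane.} The map $h$ is constant along $W$ and
has no component in $U\cap W^\perp$. Thus $\dv h=\dv_Vh_V$, and on every
translate of $V$
\begin{equation*}
2\dv_Vh_V+\|h\|^2\le0 .
\end{equation*}
If $q=0$, this says that $h=0$. If $q=2$, we use the classical argument for
admissibility in the plane (James and Stein 1961; Brown 1971). Multiply by
$\chi^2$, where $\chi$ is a compactly supported Lipschitz function on $V$,
and integrate by parts. The Cauchy--Schwarz inequality gives
\begin{equation*}
\int\chi^2\|h\|^2\le16\int\|\nabla\chi\|^2 .
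\end{equation*}
For $\chi(x)=\min\left(1,(2-\log\|x\|/\log R)_+\right)$ the right side is
$32\pi/\log R$. Letting $R\to\infty$, we again obtain $h=0$. This
contradiction shows that $\cS=\{0\}$. \qed

\subsection{Proof of Lemma \ref{Le.2.5}}

Write $H=H_b(x,z)$, $J=J_b(x,z)$ and $s=\|z\|^2$. For $z=0$ both claims are
immediate, so let $s>0$. With $\delta=2b/(\tau+2b)$ we have
\begin{equation*}
(\tau-s+\delta s)^2\le(\tau-s)^2+2\delta s\tau\le(\tau-s)^2+4bs .
\end{equation*}
By \eqref{2.2}, $(\tau-s+\delta s)H\le1$. Multiplying by $1+2b/\tau$ gives
$(\tau-s+2b)H\le1+2b/\tau$. In view of \eqref{2.3}, this is the first claim.

For the second claim put $u=x/\sqrt\tau$. Define a symmetric operator
$\Sigma$ on $V$ by $\langle\Sigma z,z\rangle=\E\langle u,\gamma z\rangle^2$.
Lemma \ref{Le.2.2} with $f(t)=t^2$ shows that $I-2\Sigma\ge0$. Since
$\tr\Sigma=\|u\|^2\le1$ and $q\ge3$, there is a unit eigenvector $v$ of
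$\Sigma$ with eigenvalue at most $1/3$. Hence
\begin{equation}\label{5.5}
\langle(I-2\Sigma)z,z\rangle\ge\langle v,z\rangle^2/3,\qquad z\in V .
\end{equation}

If $s\ge\tau$, then $J\ge1\ge b/\tau$ by \eqref{2.3}.

If $\tau/4\le s<\tau$, then $4bs/(\tau-s)^2\ge b/\tau$. Since $b/\tau\le1$,
formulas \eqref{2.2} and \eqref{2.3} give
$J\ge1-(1+b/\tau)^{-1/2}\ge b/(4\tau)$.

Finally let $\rho=\sqrt{s/\tau}<1/2$. Put
$X=\langle u,\gamma z\rangle/\sqrt s$ and $f(t)=(1+\rho^2+2\rho t)^{-1}$.
Then $J=1-(1-\rho^2)\E f(X)$. On $[-1,1]$ we have
$f''\ge8\rho^2(1+\rho)^{-6}$, so Lemma \ref{Le.2.2} applies to
$f(t)-4\rho^2(1+\rho)^{-6}t^2$. It gives
\begin{equation*}
\E f(X)\le\frac1{1-\rho^2}-\frac{2\rho^2}{(1+\rho)^6}\left(1-2\,\E X^2\right).
\end{equation*}
Consequently, by \eqref{5.5},
\begin{equation*}
\tau J\ge\frac{2(1-\rho)}{(1+\rho)^5}\,\langle(I-2\Sigma)z,z\rangle
\ge\frac18\cdot\frac{\langle v,z\rangle^2}{3},
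\end{equation*}
which completes the proof. \qed

\end{document}
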